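\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}

\title{The Price of a Common Code in Majority-Vote Aggregation of Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sensors observe $M$ fair bits through independent binary symmetric channels, each compresses its observation to $N$ bits, and an observer takes a majority vote of the separate reproductions. Murayama and Davis computed the decay rate of the error with the system capacity under an ansatz of ideal, independent compression errors. We ask what real codes achieve when all sensors run the same code. If the code is fixed while the capacity diverges, the best code performs like an ideal one with $(N-\log_2M)_+\pm O(\log N)$ bits. Hence, for $N\sim\kappa\log_2M$, exactly the fraction $(1-1/\kappa)_+$ of their large-scale decay rate is attainable. If the block length diverges first, we bound the optimum within a factor of two and show that the two limits do not commute for $1<\kappa<\infty$. Finally, joint decoding keeps the decay rate bounded away from zero at $N=\lceil\log_2M\rceil+2$, where that of the vote tends to zero.
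\end{abstract}

\section{Introduction}

This paper concerns the smallest messages from which a large sensor network can still form a reliable majority. When the total capacity is limited, shorter messages leave room for more sensors. The resulting tradeoff is a version of the CEO problem~\cite{bzv}. Murayama and Davis~\cite{md09,md11} studied it for an observer who decompresses each message separately and then votes. They found that above the noise level $p_0\approx0.211$ the rate per sensor should tend to zero. Their calculation treats the sensors as exchangeable and replaces each compressor by an independent test channel. It does not say how short the messages can be, or what happens when the sensors really are copies of one device.

Earlier work answers parts of this question. Kipnis, Rini and Goldsmith~\cite{krg} give conditions under which a good code acts like its test channel for long blocks at a fixed rate. Tsitsiklis~\cite{tsi} showed that identical sensors are asymptotically optimal for two hypotheses but need not be for more, and a block of $M$ bits presents $2^M$ hypotheses. Shared randomness can often be replaced by $O(\log M)$ extra bits~\cite{new,cko}. Closest to our problem is the convex hull quantizer of Gandikota, Kane, Maity and Mazumdar~\cite{vq}. They determine the length of an unbiased description of a vector up to a constant factor and an additive $O(\log M)$. The volume bounds of Carl and Pajor~\cite{cp} and Gluskin~\cite{glu} also apply, and limit the useful part of an $N$-bit message to a noise-dependent multiple of $N-\log_2M$. These estimates lose constant factors, so they do not determine a decay rate when $N$ is of order $\log M$.

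We determine that decay rate for identical sensors whose code is fixed while the capacity diverges. The rate-distortion cost and a cost of $\log_2M$ bits add, each with coefficient one, up to an error $O(\log N)$. The converse covers every encoder, biased or not, with or without private coins. It tests the encoder on inputs in which many of its own reproduction words have been planted. We also treat the opposite order of limits, which is the one used for vanishing rate in~\cite{md11}. There the answer is different, and our bounds leave a gap for an intermediate range of message lengths.

Section~\ref{sec:syst} sets up the model and Section~\ref{sec:stat} states three propositions. Section~\ref{sec:anal} proves them, and Section~\ref{sec:disc} discusses their scope.

\section{System Model}
\label{sec:syst}

We keep the source, the noise, the capacity constraint and the vote of~\cite{md11}, and replace the ansatz by an actual code. Brackets $\langle\,\cdot\,\rangle$ denote expectation, $\log$ is to base two, and $Q$ is the standard Gaussian tail function.

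\subsection{Ensemble of Identical Sensors}

The source $X$ is uniform on $\{\pm1\}^M$. Sensor $a$ observes $Y(a)$, obtained by flipping each $X_\mu$ with probability $p$, independently over $a$ and $\mu$. Throughout, $0<p<1/2$ is fixed and
\[
\theta=1-2p .
\]
An $(M,N)$ code consists of an encoder $f:\{\pm1\}^M\to\{1,\dots,K\}$, where $K=2^N$, and reproduction words $v_1,\dots,v_K\in\{\pm1\}^M$. Every sensor uses this one code. Sensor $a$ sends $W(a)=f(Y(a))$, which the observer reads as $\hat Y(a)=v_{W(a)}$. We drop the label $a$ for a generic sensor.

A \emph{randomized} encoder sends $j$ with probability $f_j(y)$, using coins private to each sensor. All our converses allow randomized encoders, and all our achievability statements hold with deterministic ones.

At capacity $C$ there are $L=\lfloor CM/N\rfloor$ sensors. The estimate is
\[
\hat X_\mu=\operatorname{sgn}\sum_{a=1}^L\hat Y_\mu(a),
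\]
with ties broken by a fair coin. The error probability is $P_e=M^{-1}\sum_\mu P(\hat X_\mu\ne X_\mu)$.

\subsection{Margins and the Ansatz}

Given the whole word $X=x$, the votes on position $\mu$ are independent and identically distributed. Each is correct with probability $(1+m_\mu(x))/2$, where
\[
m_\mu(x)=x_\mu\langle\hat Y_\mu\mid X=x\rangle
\]
is the \emph{margin}. Let $R(D)=1-H_2(D)$ be the rate-distortion function, with inverse $D(R)$. For identical sensors, the ansatz of~\cite{md11} amounts to assuming that every margin equals $\theta(1-2D(N/M))$. It gives the decay rate
\begin{equation}
I_p(R)=-\frac1{2R}\ln\bigl\{1-\theta^2(1-2D(R))^2\bigr\},\qquad I_p(0)=\theta^2\ln2,
\label{eq:md}
\end{equation}
which is continuous on $[0,1]$. The limit $R\to0$ is called level-$0$ aggregation.

\section{Statement of Results}
\label{sec:stat}

We first express the decay rate of any code as a number of useful bits, and then state how large this number can be.

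\subsection{Optimality Measure}

For a given code put
\begin{equation}
t=\frac1\theta\Bigl(\min_{x,\mu}m_\mu(x)\Bigr)_+,\qquad n=MR\Bigl(\frac{1-t}2\Bigr).
\label{eq:eff}
\end{equation}
We have $t\le1$, because $\langle m_\mu(X)\rangle=\theta\langle Y_\mu\hat Y_\mu\rangle$. There are finitely many pairs $(x,\mu)$, so Cram\'er's theorem gives
\[
-\lim_{C\to\infty}\frac1C\ln P_e=-\frac M{2N}\ln(1-\theta^2t^2)=\frac nN\,I_p\Bigl(\frac nM\Bigr).
\]
Each sensor thus pays for $N$ bits and contributes as much as an ideal sensor with $n$ bits. We call $n$ the \emph{effective length}. Let $n^*$ be its maximum over $(M,N)$ codes, and let $I_p(M,N)$ be the corresponding optimal decay rate.

\subsection{Large Deviations Result}

Our main result is the following.

\begin{prop}
\label{prop:main}
There is a constant $c_p$, depending only on $p$, such that the following holds for $2\le N\le M$. If $N\le\log M$, then $n^*=0$. Otherwise
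\begin{equation}
N-\log M-\tfrac72\log N-c_p\ \le\ n^*\ \le\ \min\{N,\ N-\log M+2\log N+c_p\}.
\label{eq:main}
\end{equation}
Consequently, if $M\to\infty$ with $N/M\to R\in[0,1]$ and $N/\log M\to\kappa\in(0,\infty]$, then
\begin{equation}
I_p(M,N)\to\Bigl(1-\frac1\kappa\Bigr)_+I_p(R).
\label{eq:limit}
\end{equation}
\end{prop}

So in this order of limits identical sensors attain~\eqref{eq:md} if and only if $N/\log M\to\infty$. For small $\kappa$ the loss removes the whole advantage of large-scale aggregation. Uncompressed transmission has $I_p(1)>\theta^2/2$. It therefore beats the limit~\eqref{eq:limit} at every noise level when $\kappa\le2\ln2/(2\ln2-1)\approx3.59$.

\subsection{Order of the Limits}

In~\cite{md11} the level-$0$ decay rate is defined by letting the rate vanish before the capacity diverges. To follow that order, fix a sequence $N=N(M)$ with $N/M\to0$ and $N/\log M\to\kappa\in(0,\infty]$. Let $P_e^*(C,M)$ be the least error probability of an $(M,N)$ code, and put
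\[
I_p^0=\limsup_{C\to\infty}\Bigl\{-\frac1C\ln\liminf_{M\to\infty}P_e^*(C,M)\Bigr\}.
\]

\begin{prop}
\label{prop:order}
We have
\begin{equation}
\min\Bigl\{\theta^2,\ \frac{1+\theta^2}2\Bigl(1-\frac1\kappa\Bigr)_+\Bigr\}
\ \le\ \frac{I_p^0}{\ln2}\ \le\
\min\Bigl\{\theta^2,\ \Bigl(1-\frac1\kappa\Bigr)_+\Bigr\}.
\label{eq:order}
\end{equation}
The same bounds hold for any choice of upper and lower limits in the definition.
\end{prop}

For $1<\kappa<\infty$ the lower bound is strictly better than~\eqref{eq:limit}, so the limits do not commute. The full rate $I_p(0)$ is reached when $\kappa\ge(1+\theta^2)/(1-\theta^2)$, and is not reached when $\kappa<1/(1-\theta^2)$. At the critical noise $p_0$, where $\theta^2=1/3$, these thresholds are $2$ and $3/2$.

\subsection{Joint Decoding}

One might suspect that identical sensors must spend $\log M$ bits on an address, whatever the observer does. The next example shows that the loss depends on the vote.

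\begin{prop}
\label{prop:joint}
Let $N=\lceil\log M\rceil+2$, with $M$ large enough in terms of $p$. There is a common encoder for which maximum likelihood estimation of $X$ from $W(1),\dots,W(L)$ has decay rate at least
\[
\frac1{25}\,\frac{\theta^2}{1-\theta^2}
\]
as $C\to\infty$.
\end{prop}

At this length, Proposition~\ref{prop:main} limits every majority vote to a decay rate $O(\log\log M/\log M)$.

\section{Analysis}
\label{sec:anal}

We prove the converse in Proposition~\ref{prop:main} first. A lemma on removing coins then prepares the three constructions. In proving~\eqref{eq:main} we may assume that $M$ is large in terms of $p$, since bounded $M$ is absorbed by $c_p$.

\subsection{Converse by Planting}

Take any code, possibly randomized, with $t>0$. For $z\in(-1,1)^M$, let $\langle\,\cdot\,\rangle_z$ denote expectation when the encoder is fed independent signs $Y_\mu$ with means $z_\mu$. The map $\Phi(z)=\langle\hat Y\rangle_z$ is multilinear, and $\Phi_\mu(\theta x)=x_\mu m_\mu(x)$.

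Suppose that $K\le M$. Then all the words lie in a hyperplane $u\cdot v=c$ with $u\neq0$ and $c\le0$. Choosing $x$ with $x_\mu u_\mu=|u_\mu|$ gives $c=u\cdot\Phi(\theta x)\ge\theta t\|u\|_1>0$, a contradiction. This proves the first assertion. From now on $K>M$.

If $x$ and $x'$ differ only at $\mu$, then
\[
\partial_\mu\Phi_\mu(\theta x)=\frac{m_\mu(x)+m_\mu(x')}{2\theta}\ge t .
\]
By multilinearity this bound extends from the corners to the whole cube $[-\theta,\theta]^M$. Hence
\begin{equation}
\langle(Y_\mu-z_\mu)\hat Y_\mu\rangle_z=(1-z_\mu^2)\,\partial_\mu\Phi_\mu(z)\ge(1-z_\mu^2)\,t
\qquad(\|z\|_\infty\le\theta).
\label{eq:cov}
\end{equation}
At $z=0$ this says that the distortion is at most $(1-t)/2$. The rate-distortion converse gives $n\le N$, which settles the upper bound when $N^2>M$.

Now let $N^2\le M$. Pinsker's inequality gives $Mt^2/2\le n\ln2$, so $t^2\le3N/(2M)$, which is small. With $\alpha=\operatorname{artanh}t$ we have
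\begin{equation}
\alpha\le2t,\qquad\alpha^2\le\frac{6N}M,\qquad0\le\alpha-t\le t^3,\qquad
n\ln2=M\bigl\{\alpha t+\tfrac12\ln(1-t^2)\bigr\}.
\label{eq:small}
\end{equation}

We plant the reproduction words in the input. Put
\[
q=\frac{\theta^2M}{100N^2K}\le\frac1{100}.
\]
Let $\xi_1,\dots,\xi_K$ be independent integers with $P(\xi_j=k)\propto q^{|k|}$, and set
\[
h=\alpha\sum_{j=1}^K\xi_jv_j,\qquad z_\mu=\tanh h_\mu .
\]
Sparse priors of this kind are familiar in minimax estimation~\cite{dj}. The two-sided geometric law is chosen, as in differential privacy~\cite{grs}, because a unit shift changes its probabilities by at most a factor $1/q$.

Let $F_j(\xi)$ be the probability that the encoder sends $j$ under $\langle\,\cdot\,\rangle_z$, and let $e_j$ be the $j$th unit vector. The shift property gives
\[
\langle F_j(\xi)\rangle_\xi\ge q\,\langle F_j(\xi+e_j)\rangle_\xi .
\]
Adding $e_j$ to $\xi$ tilts the law of $Y$ by $e^{\alpha v_j\cdot y}$. After normalization, this multiplies the probability of $y$ by $\prod_\mu(1+tv_{j\mu}y_\mu)/(1+tv_{j\mu}z_\mu)$. Since $\sum_jF_j=1$, summing over $j$ yields
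\begin{equation}
1\ge q\,\Biggl\langle\ \biggl\langle\prod_{\mu=1}^M\frac{1+t\hat Y_\mu Y_\mu}{1+t\hat Y_\mu z_\mu}\biggr\rangle_{z}\ \Biggr\rangle_{\xi}.
\label{eq:plant}
\end{equation}

Call $\xi$ \emph{good} if $\|h\|_\infty\le\theta$ and $\|h\|_2^2\le M/N$. The same bounds then hold for $z$. For a sign $s$ we have $\ln(1+ts)=\frac12\ln(1-t^2)+\alpha s$, and in the denominator we use $\ln(1+u)\le u$. By Jensen's inequality, the logarithm of the inner expectation in~\eqref{eq:plant} is at least
\[
\sum_\mu\Bigl\{\tfrac12\ln(1-t^2)+\alpha\langle(Y_\mu-z_\mu)\hat Y_\mu\rangle_z+(\alpha-t)z_\mu\Phi_\mu(z)\Bigr\}.
\]
For good $\xi$, \eqref{eq:cov}, \eqref{eq:small} and $|\Phi_\mu|\le1$ bound this below by
\begin{equation}
n\ln2-\alpha t\|z\|_2^2-(\alpha-t)\|z\|_1\ \ge\ n\ln2-\frac{2t^2M}N-\frac{t^3M}{\sqrt N}\ \ge\ n\ln2-5.
\label{eq:five}
\end{equation}

It remains to show that $\xi$ is good with probability at least $1/2$. Since $\langle\xi_j^2\rangle=2q/(1-q)^2\le3q$, we have
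\[
\langle\|h\|_2^2\rangle\le3\alpha^2MqK\le\frac M{4N}.
\]
So the second condition fails with probability at most $1/4$. For $|\lambda|\le1$,
\[
\langle e^{\lambda\xi_j}\rangle=\Bigl\{1-\frac{2q(\cosh\lambda-1)}{(1-q)^2}\Bigr\}^{-1}\le e^{2q\lambda^2}.
\]
Put $\Lambda=\ln(8M)$, so that $\Lambda\le2N$. Take $\lambda=2\alpha\Lambda/\theta$, which is at most $1$ for large $M$ because $\alpha^2\le6/\sqrt M$. Then $2qK\lambda^2\le48\Lambda^2/(100N)\le\Lambda$, and the Chernoff bound gives
\[
P(|h_\mu|>\theta)\le2\exp(2qK\lambda^2-2\Lambda)\le\frac1{4M}.
\]
So the first condition also fails with probability at most $1/4$.

Now \eqref{eq:plant} and~\eqref{eq:five} give $1\ge(q/2)\,2^ne^{-5}$, that is,
\[
n\le N-\log M+2\log N+\log(200e^5/\theta^2).
\]
This is the upper bound in~\eqref{eq:main}.

\subsection{Replacing Coins by Noise}

Put $w=p^2+(1-p)^2=(1+\theta^2)/2$. Then $\delta_M=3\sqrt M\,w^{M/2}$ is exponentially small in $M$.

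\begin{lemm}
\label{lem:det}
Given a randomized encoder and at most $2^M$ functions $g:\{1,\dots,K\}\to[-1,1]$, there is a deterministic encoder that changes each $\langle g(W)\mid X=x\rangle$ by at most $\delta_M$.
\end{lemm}

To see this, draw the table entries $f(y)$ independently with the laws $f_j(y)$. We have $\sum_yP(y|x)^2=w^M$. By Hoeffding's inequality, each of the at most $4^M$ sums $\sum_yP(y|x)g(f(y))$ misses its mean by more than $\delta_M$ with probability at most $2e^{-9M/2}$. A union bound proves the lemma.

\subsection{A Matching Code}

We find words whose convex hull contains a large cube. Random sign polytopes were analyzed in~\cite{dfm}, and the use of $\varepsilon$-nets for such containments follows~\cite{nas}.

Let $n_0=N-\log M-\frac52\log N-c$, where the absolute constant $c>0$ is fixed below. We may assume $n_0\ge1$. Let $k$ be the least positive integer with $MR(k/M)\le n_0$. Then $k\le M/2$, because $R(D)\le(1-2D)^2$. Put $t_0=1-2k/M$.

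If $k<M/4$, then $N\ge MR(1/4)\ge M/6$. Thus in every case $k/M\ge1/(6N)$. The minimality of $k$ and the bound $H_2'(D)\le\log(1/D)$ give
\begin{equation}
MR(k/M)\ge n_0-\log(eM/k)\ge n_0-\log(6eN).
\label{eq:round}
\end{equation}

Let $V$ be uniform on $\{\pm1\}^M$. We claim that, for an absolute constant $c'>0$ and every $u\in\mathbb R^M$,
\begin{equation}
P(V\cdot u\ge t_0\|u\|_1)\ge\varepsilon:=c'\,2^{-n_0}N^{-3/2}.
\label{eq:depth}
\end{equation}
By symmetry we may take $u\ge0$. Let $\bar u$ and $\sigma^2$ be the mean and variance of its coordinates. Condition on $V$ having $i$ minus signs, where $1\le i\le k$. Then
\[
V\cdot u=(1-2i/M)\|u\|_1-2Z,
\]
where $Z$ is the sum of $i$ of the numbers $u_\mu-\bar u$, sampled without replacement. We have $\langle Z^2\rangle=i\sigma^2(M-i)/(M-1)\ge i\sigma^2/2$. The expectation of a convex function of the sum can only increase under sampling with replacement~\cite[Theorem 4]{hoe}, so
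\[
\langle Z^4\rangle\le(iM+3i^2)\sigma^4\le\tfrac52iM\sigma^4 .
\]
For a centered variable, H\"older's inequality gives $\langle|Z|\rangle^2\ge\langle Z^2\rangle^3/\langle Z^4\rangle$, and the Cauchy--Schwarz inequality gives $\langle|Z|\rangle^2\le4\langle Z^2\rangle P(Z\le0)$. Hence $P(Z\le0)\ge i/(40M)$. This is trivially true as well if $\sigma=0$.

The binomial weights increase on $0\le i\le k$. The probability in~\eqref{eq:depth} is therefore at least $k/(80M)$ times $P(\mathrm{Bin}(M,\frac12)\le k)$. Zubkov and Serov~\cite{zs} proved that, for $k\le M/2$,
\[
P\bigl(\mathrm{Bin}(M,\tfrac12)\le k\bigr)\ge Q\Bigl(\sqrt{2MR(k/M)\ln2}\Bigr).
\]
The right side is at least a constant times $2^{-n_0}/\sqrt N$. This proves~\eqref{eq:depth}.

The $\varepsilon$-net theorem~\cite[Chapter 10]{mat} states that, for any probability measure on $\mathbb R^M$ and $\varepsilon\le1/2$, some $O(M\varepsilon^{-1}\ln(1/\varepsilon))$ points of its support meet every closed halfspace of measure at least $\varepsilon$. Here that number is $O(M2^{n_0}N^{5/2})$, which is at most $2^N$ once $c$ is large. Take these points as the words, with repetitions if necessary. By~\eqref{eq:depth}, $\max_jv_j\cdot u\ge t_0\|u\|_1$ for all $u$. So their convex hull contains $[-t_0,t_0]^M$.

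For each $y$, choose probabilities $f_j(y)$ with $\sum_jf_j(y)v_j=t_0y$. Every margin of this randomized code equals $\theta t_0$. Apply Lemma~\ref{lem:det} to the $M$ functions $j\mapsto v_{j\mu}$. The resulting deterministic code loses at most $MH_2(\delta_M/2\theta)\le1$ in effective length. With~\eqref{eq:round}, this gives the lower bound in~\eqref{eq:main}.

Finally, \eqref{eq:main} gives $n^*/N\to(1-1/\kappa)_+$ and $n^*/M\to R$, and~\eqref{eq:limit} follows. Proposition~\ref{prop:main} is proved.

\subsection{Converse When the Block Length Diverges First}

Now a small fraction of the margins may be bad, so~\eqref{eq:cov} is not available. Suppose that $I_p^0>\beta^2/2$ with $\beta>0$. Let $\eta$ be the fraction of pairs $(x,\mu)$ whose margin is below $\beta\sqrt{N/M}$. The conditional error decreases with the margin, so the central limit theorem gives
\[
P_e\ge\eta\,\{Q(\beta\sqrt C)-o(1)\}\qquad(M\to\infty).
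\]
Since $Q(\beta\sqrt C)=e^{-C\beta^2/2+o(C)}$, a diagonal choice of $C$ and $M$ yields a sequence of codes with $M\to\infty$ and $\eta\to0$.

Fix $s>0$, give these codes to $\ell=\lceil sM/N\rceil$ sensors, and put $S=\ell^{-1/2}\sum_{a\le\ell}\hat Y(a)$. We bound the mutual information $\mathsf I(X;S)$, in nats, from both sides.

Let $\psi$ be odd, continuous and nondecreasing, with $\sup|\psi|<1$. Use $(1+x_\mu\psi(S_\mu))/2$ as a trial posterior for $X_\mu$. The $X_\mu$ are independent, so
\[
\mathsf I(X;S)\ge\sum_\mu\mathsf I(X_\mu;S_\mu)\ge\sum_\mu\bigl\langle\ln\{1+\psi(X_\mu S_\mu)\}\bigr\rangle .
\]
Monotonicity, $\eta\to0$ and the central limit theorem give
\[
\liminf\frac{\mathsf I(X;S)}M\ge\bigl\langle\ln\{1+\psi(G+\beta\sqrt s)\}\bigr\rangle,
\]
where $G$ is standard Gaussian. Let $\psi(u)$ tend to $\tanh(\beta\sqrt s\,u)$ through its truncations, and use $\ln(1+\tanh u)\ge u-u^2/2$. We obtain
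\begin{equation}
\liminf\frac{\mathsf I(X;S)}M\ge\frac{s\beta^2}2-\frac{s^2\beta^4}2 .
\label{eq:infolow}
\end{equation}

There are two upper bounds. First, the messages are independent given $X$. Mrs.\ Gerber's lemma~\cite{wz} implies $\mathsf I(X;W)\le\theta^2\mathsf I(Y;W)$ for every randomized encoder. Thus
\[
\mathsf I(X;S)\le\ell\,\mathsf I(X;W)\le\ell\theta^2N\ln2 .
\]
Second, $S$ depends only on the multiset of messages. Counting multisets, as in unsourced random access~\cite{pol}, gives
\[
\mathsf I(X;S)\le\ln\binom{K+\ell-1}{\ell}\le\ell\ln\{e(1+K/\ell)\}.
\]
Here $\ell N/M\to s$ and $N^{-1}\log\{e(1+K/\ell)\}\to(1-1/\kappa)_+$. Compare both bounds with~\eqref{eq:infolow}, divide by $s$, and let $s\to0$. This shows that $\beta^2/2\le\min\{\theta^2,(1-1/\kappa)_+\}\ln2$, which is the upper bound in~\eqref{eq:order}.

\subsection{A Code for Typical Source Words}

For $\kappa\le1$ the lower bound in~\eqref{eq:order} is zero. For $\kappa=\infty$, the codes of Proposition~\ref{prop:main} have all margins at least $(\theta-o(1))\sqrt{2N\ln2/M}$. The central limit theorem then gives $\limsup P_e\le Q(\theta\sqrt{2C\ln2})$, as required.

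Let $1<\kappa<\infty$. Choose $\gamma$ with
\begin{equation}
0<\gamma<\kappa,\qquad\frac{2\theta^2}{1+\theta^2}\,\gamma<\kappa-1,
\label{eq:gamma}
\end{equation}
and put $\tau=\sqrt{2\gamma\ln M}$. Draw the $K$ words independently and uniformly. A bar denotes the average over this choice. Call $v$ \emph{eligible} for $y$ if $v\cdot y\ge\tau\sqrt M$. By the moderate deviation estimate for the binomial law, this has probability $\pi=M^{-\gamma+o(1)}$. The encoder scans the words in a private random order and sends the first eligible one. If there is none, it sends the first word of the order.

By symmetry, $\overline{\langle\hat Y\mid Y=y\rangle}=t_1y$ for some number $t_1$. No word is eligible with probability at most $e^{-K\pi}$, and $K\pi=M^{\kappa-\gamma+o(1)}$. Hence, for all $x$ and $\mu$,
\begin{equation}
\overline{m_\mu(x)}=\theta t_1\ge(1-o(1))\,\theta\tau/\sqrt M .
\label{eq:mean}
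\end{equation}

Next we bound the variance over codebooks. Let $P_j=P(W=j\mid X=x)$, and let $P_j'$ be its value after $v_j$ is redrawn. For a fixed input and scanning order, redrawing $v_j$ changes the reproduction only if $j$ is sent before or after the change. So the margin moves by at most $2(P_j+P_j')$. The Efron--Stein inequality gives
\[
\operatorname{Var}m_\mu(x)\le8K\,\overline{P_1^2}.
\]
Let $Z(y)\sim\mathrm{Bin}(K-1,\pi)$ count the eligible words other than $v_1$. Then
\[
f_1(y)\le\frac{\mathbf 1\{v_1\text{ is eligible for }y\}}{1+Z(y)}+\frac1K,
\qquad
\overline{(1+Z)^{-2}}\le\overline{\Bigl(\frac2{(1+Z)(2+Z)}\Bigr)}\le\frac2{K^2\pi^2}.
\]
Let $\pi_2$ be the probability that $v_1$ is eligible for both of two independent observations $Y,Y'$ of $x$. Since $Z(\cdot)$ is independent of $v_1$, the Cauchy--Schwarz inequality gives
\[
\overline{P_1^2}\le\frac{4\pi_2}{K^2\pi^2}+\frac2{K^2}.
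\]
The variables $v_{1\mu}(Y_\mu+Y'_\mu)/2\in\{0,\pm1\}$ are independent and symmetric, and each is nonzero with probability $w$. As $w\ge1/3$, comparing Taylor series gives $1+w(\cosh\lambda-1)\le e^{w\lambda^2/2}$. Therefore $\pi_2\le e^{-\tau^2/2w}=M^{-\gamma/w}$. By~\eqref{eq:gamma},
\[
\operatorname{Var}m_\mu(x)\le M^{2\theta^2\gamma/(1+\theta^2)-\kappa+o(1)}=o(1/M).
\]

By~\eqref{eq:mean} and Chebyshev's inequality, some codebook has margin at least $(1-o(1))\theta\tau/\sqrt M$ on all but a fraction $o(1)$ of the pairs $(x,\mu)$. Lemma~\ref{lem:det} makes the encoder deterministic without affecting this property. Hence, for each $C$,
\[
\limsup_{M\to\infty}P_e\le Q\Bigl(\theta\sqrt{2C(\gamma/\kappa)\ln2}\Bigr).
\]
The right side has decay rate $\theta^2(\gamma/\kappa)\ln2$. Taking the supremum over~\eqref{eq:gamma} finishes the proof of Proposition~\ref{prop:order}.

\subsection{An Encoder for Joint Decoding}

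Put $\Delta(x,x')=1-\sum_j\sqrt{P(j|x)P(j|x')}$, and let $\Delta$ be its minimum over $x\ne x'$. The Bhattacharyya bound shows that maximum likelihood errs with probability at most $2^M(1-\Delta)^L$. So its decay rate is at least $M\Delta/N$.

Let $d=\lceil N/(1-\theta^2)\rceil$. By Hoeffding's inequality and a union bound, there is a list of $2^r$ sign vectors $s$ over which
\[
|\langle s_\mu s_\nu\rangle|\le\frac1{2d}\qquad(\mu\ne\nu),
\]
with $2^r=O(d^2\ln M)$. Thus $r=o(N)$. Split the positions into $B=N-2-r$ groups of size at most $k=\lceil M/B\rceil$, and put $\omega^2=1/\{k(1-\theta^2)\}$. The first bit of the message is a fair coin that selects one of two formats.

\begin{itemize}
\item In the first format, the sensor sends $(\mu,Y_\mu)$ for a uniform position $\mu$.
\item In the second, it sends a uniform $s$ from the list, a uniform phase $\varphi\in\{0,\pi/2\}$, and one random sign for each group $J$. That sign has mean $\cos(\varphi+\omega\sum_{\mu\in J}s_\mu Y_\mu)$. Periodic one-bit measurements of this kind appear in~\cite{bou}.
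\end{itemize}

If $x$ and $x'$ differ in more than $d$ positions, the first format gives
\[
\Delta(x,x')\ge\frac d{2M}\bigl(1-\sqrt{1-\theta^2}\bigr)\ge\frac14\,\frac{\theta^2}{1-\theta^2}\,\frac NM .
\]

Otherwise, take a group $J$ containing $i$ differences, where $1\le i\le d$. Write $\cos\omega+\mathrm i\theta\sin\omega=\varrho e^{\mathrm i\omega'}$, so that $\varrho^{2k}\to1/e$ and $\omega'\sim\theta\omega$. Given $x$, $s$ and $\varphi$, the sign for $J$ has mean
\[
\varrho^{|J|}\cos\Bigl(\varphi+\omega'\sum_{\mu\in J}s_\mu x_\mu\Bigr).
\]
Put $\sigma=\sum_{\mu\in J}s_\mu(x_\mu-x'_\mu)$. Then $\langle\sigma^2\rangle\ge4i-2i(i-1)/d\ge4$, and $\omega'\sigma\to0$ uniformly. Two signs whose means differ by $b$ have Bhattacharyya coefficient at most $1-b^2/8$. Discarding the other groups can only decrease $\Delta(x,x')$. Averaging over the format, the phase and $s$ gives
\[
\Delta(x,x')\ge\frac1{32}\,\varrho^{2k}\bigl\langle|e^{\mathrm i\omega'\sigma}-1|^2\bigr\rangle
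\ge\frac{1-o(1)}{8e}\,\frac{\theta^2}{1-\theta^2}\,\frac NM .
\]

Apply Lemma~\ref{lem:det} to the indicators of the $K\le8M$ messages. This changes $\Delta$ by at most $K\sqrt{2\delta_M}$, which is exponentially small. Since $8e<25$, Proposition~\ref{prop:joint} follows.

\section{Discussion}
\label{sec:disc}

For identical sensors and a majority vote, the formula of Murayama and Davis cannot be improved, and it is attained by deterministic codes once $N/\log M\to\infty$. The passage to level $0$ has a definite end, however. With the code fixed and the capacity large, each message loses $\log M$ bits up to an error $O(\log N)$, and nothing useful remains at $N\le\log M$. This estimate identifies the loss asymptotically when $N=M^{o(1)}$. At a fixed positive rate it only shows that the loss is $O(\log M)$.

The two orders of limits differ in which source words matter. When the capacity diverges first, the worst word decides the decay rate, and the code must withstand words aligned with many of its own reproductions. When the block length diverges first, such words are too rare to count.

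We have not determined $I_p^0$ for $1<\kappa<(1+\theta^2)/(1-\theta^2)$. Our converse there uses Shannon information, while our construction is limited by the probability that two sensors send the same message. Closing this gap would locate the shortest messages that achieve the full level-$0$ rate. Networks in which different sensors use different codes are outside the scope of our converses.

\end{document}
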